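# COMPLETELY-$Q_0$ MATRICES AND A ONE-SIDED FORM OF ADEQUACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murthy, Parthasarathy, and Sriparna [*SIAM J. Matrix Anal. Appl.*, 19 (1998), pp. 898–905] proved that a column adequate matrix in $Q_0$ (in $Q$) is completely-$Q_0$ (completely-$Q$). Call $A$ *semiadequate* if $Az\ge0$ whenever $z\ge0$ and $z_i(Az)_i\le0$ for all $i$. This class contains the column adequate, the nonnegative, and the symmetric copositive matrices, and every matrix that dominates one of them entrywise. We prove that (i) their theorem holds for all semiadequate matrices, and such a matrix is in $Q_0$ exactly when $A^ty\le0$ for every $y\ge0$ with $y_i(A^ty)_i\le0$ for all $i$; (ii) among classes of semimonotone matrices closed under increasing entries and bordering by zeros, the semiadequate class is the largest on which either half of the theorem holds; (iii) deciding membership in $Q_0$ is coNP-hard already for column adequate matrices; and (iv) the condition in (i) also characterizes $Q_0$ and completely-$Q_0$ among $INS$-matrices, degenerate or not. The main tool is valid for every real square matrix: a linear complementarity problem is solvable if it and all its principal subproblems are feasible.

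**Key words.** linear complementarity problem, completely-$Q_0$ matrices, adequacy, semimonotone matrices

**AMS subject classification.** 90C33

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^t(Az+q)=0. \tag{1.1}$$

The problem is *feasible* if the two inequalities can be satisfied. Its solution set is $S(q,A)$, and $K(A)=\{q:S(q,A)\ne\emptyset\}$. One writes $A\in Q$ if $K(A)=\mathbb R^n$, and $A\in Q_0$ if every feasible problem $(q,A)$ is solvable. If all principal submatrices of $A$, including $A$, are in $Q$ (in $Q_0$), then $A$ is *completely-$Q$* (*completely-$Q_0$*).

Index sets are subsets of $\bar n=\{1,\dots,n\}$, and $\bar\alpha$ is the complement of $\alpha$. The *principal subproblems* of $(q,A)$ are the problems $(q_\alpha,A_{\alpha\alpha})$ with $\emptyset\ne\alpha\subseteq\bar n$. A vector $x$ is *supported in* $\alpha$ if $x_{\bar\alpha}=0$. We use $x*y$ for the componentwise product, $x^-$ for $\max(-x,0)$, $e$ for a vector of ones, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces.

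The following classes will occur. A matrix is in $P_0$ if it has no negative principal minor, in $R_0$ if $S(0,A)=\{0\}$, and copositive if its quadratic form is nonnegative on $\mathbb R^n_+$. It is semimonotone ($E_0$) if there is no nonzero $z\ge0$ with $Az$ negative on the whole support of $z$. It is strictly semimonotone ($E$) if there is no nonzero $z\ge0$ with $z*Az\le0$. As in [16], $A\in\mathcal D$ means that the columns of $A_{\cdot\alpha}$ are dependent whenever $\det A_{\alpha\alpha}=0$; these matrices are also called column competent [22, 5]. The column adequate matrices, which go back to Ingleton [10], are the members of $P_0\cap\mathcal D$.

Besides Farkas's lemma and Brouwer's theorem, we need four standard facts. For the first three, see Chapter 3 of [4].

* **(F1)** $E_0$ and $E$ are closed under transposition and under taking principal submatrices, and $P_0\subseteq E_0$. If $A\in E_0$, then $Av\ge0$ for some nonzero $v\ge0$.
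* **(F2)** $E_0\cap R_0\subseteq Q$ (see also [18]), and $A$ is completely-$Q$ if and only if $A\in E$ [3].
* **(F3)** $A$ is column adequate if and only if $z*Az\le0$ implies $Az=0$, for $z\in\mathbb R^n$.
* **(F4)** (Hoffman [9].) For every matrix $B$ there is a constant $h$ such that, whenever $\{x:Bx\ge b\}$ is nonempty, its distance from any point $x^0$ is at most $h\|(Bx^0-b)^-\|$.

Cottle [3] asked for a description of the completely-$Q_0$ matrices. In several classes they turn out to be just the $Q_0$-matrices. This was shown in [13, 14, 15] for nonnegative, symmetric copositive, fully copositive, and Lipschitzian matrices. The corresponding statements about $Q$ for the first two classes are due to Murty [17] and Gowda [7]. Our starting point is Theorem 2.8 of Murthy, Parthasarathy, and Sriparna [16], which gives both statements for column adequate matrices. Its hypothesis is phrased through principal pivotal transforms and is equivalent to column adequacy by Corollary 2.6 there.

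Our main result, Theorem 3.6, extends this theorem to the *semiadequate* matrices. These are defined by imposing the implication in (F3) only for $z\ge0$ and weakening its conclusion to $Az\ge0$. Neither $P_0$ nor $\mathcal D$ is then required, and the nonnegative and symmetric copositive cases are included. We also determine which semiadequate matrices are in $Q_0$, through a sign condition on $A^t$ called property (H), and we prove a version for a single vector $q$. Theorem 3.8 is a converse: among semimonotone matrices, the semiadequate ones are exactly those for which the conclusion survives bordering by zeros and increasing entries.

Within $P_0$, a finite pivoting test for $Q_0$ was found by Aganagić and Cottle [1], and a recent preprint [23] announces that all fully semimonotone $Q_0$-matrices belong to $P_0$. Our criterion reaches matrices outside both classes (Example 3.7). Its closest relative is property $(**)$ of [15], which requires that, in every principal pivotal transform, a row with a nonpositive diagonal entry be nonpositive. Like these conditions, (H) can be checked in exponentially many steps. We show that, unless P = NP, no polynomial test for $Q_0$ exists even on column adequate matrices. For hardness results on other matrix classes, see Tseng [21].

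Finally, we show that $Q_0$, completely-$Q_0$, and (H) coincide for Stone's $INS$-matrices. For nondegenerate $INS$-matrices the equivalence of the first two follows from [20] and [15]; we remove the nondegeneracy assumption. We do not settle Cottle's question for arbitrary matrices, and our results do not contain the fully copositive case (Remark 2.5).

Section 2 concerns arbitrary real matrices. Semiadequate and column adequate matrices are treated in section 3, and $INS$-matrices in section 4.

## 2. Property (H)

We begin with an existence theorem. It can be read as a version, for one vector $q$, of Cottle's theorem on completely-$Q$ matrices [3]. The fixed point step in the proof is the usual one for variational inequalities on a compact convex set [8].

**THEOREM 2.1.** *Suppose $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and every principal subproblem of $(q,A)$ is feasible. Then $(q,A)$ is solvable. More precisely, for each $\gamma\subseteq\bar n$ let $x^\gamma\ge0$ be supported in $\gamma$ and satisfy $(Ax^\gamma+q)_\gamma\ge0$, with $x^\emptyset=0$. Then the convex hull of the vectors $x^\gamma$ meets $S(q,A)$.*

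*Proof.* For $s\in[0,1]^n$ put

$$\pi_\gamma(s)=\prod_{i\in\gamma}s_i\prod_{i\notin\gamma}(1-s_i),\qquad z(s)=\sum_\gamma\pi_\gamma(s)x^\gamma,\qquad w(s)=Az(s)+q .$$

The weights $\pi_\gamma(s)$ are nonnegative and sum to one. Hence $z(s)\ge0$ and $w(s)=\sum_\gamma\pi_\gamma(s)(Ax^\gamma+q)$. If $s_i=0$, only sets avoiding $i$ have positive weight. If $s_i=1$, only sets containing $i$ do. Therefore

$$s_i=0\ \Rightarrow\ z_i(s)=0,\qquad\qquad s_i=1\ \Rightarrow\ w_i(s)\ge0. \tag{2.1}$$

By Brouwer's theorem there is an $s\in[0,1]^n$ with

$$s_i=\min\{1,\max\{0,\,s_i-w_i(s)\}\}\quad\text{for all } i .$$

If $w_i(s)<0$, this equation forces $s_i=1$, contrary to (2.1). So $w(s)\ge0$. If $w_i(s)>0$, it forces $s_i=0$, and then $z_i(s)=0$. Thus $z(s)\in S(q,A)$. ∎

**DEFINITION 2.2.** *A real square matrix $A$ has property (H) if*

$$y\ge0,\quad y*A^ty\le0\quad\Longrightarrow\quad A^ty\le0 .$$

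Padding vectors with zeros shows that (H) passes to principal submatrices. The semimonotone star condition of [11] has the same conclusion, but its premise is $y\in S(0,A)$.

The next lemma is our means of passing from a problem to its subproblems.

**LEMMA 2.3.** *Let $c\ge0$ and $q\in\mathbb R^n$. Suppose that for every $p\ge q$ there is a $z\in S(p,A)$ with $Az\ge-c\|p^-\|e$. Then every principal subproblem of $(q,A)$ is solvable.*

*Proof.* Given $\alpha$, take $p_\alpha=q_\alpha$ and $p_i>\max\{q_i,c\|q^-\|\}$ for $i\notin\alpha$. Then $p\ge q$ and $\|p^-\|\le\|q^-\|$. The solution $z$ provided by the hypothesis satisfies $(Az+p)_i>0$ for $i\notin\alpha$. Hence $z_{\bar\alpha}=0$, and $z_\alpha\in S(q_\alpha,A_{\alpha\alpha})$. ∎

**THEOREM 2.4.** *For any $A\in\mathbb R^{n\times n}$, the following are equivalent:*

(a) *$A$ has property (H);*

(b) *if $(q,A)$ is feasible, then all its principal subproblems are feasible;*

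(c) *there is a $c\ge0$ such that every feasible $(q,A)$ has a solution $z$ with $\|z\|\le c\|q^-\|$;*

(d) *there is a $c\ge0$ such that every feasible $(q,A)$ has a solution $z$ with $Az\ge-c\|q^-\|e$;*

(e) *if $(q,A)$ is feasible, then all its principal subproblems are solvable.*

*A matrix satisfying these conditions is completely-$Q_0$.*

*Proof.* (a) ⇒ (b). If $(q_\alpha,A_{\alpha\alpha})$ is infeasible, Farkas's lemma gives a $y\ge0$ supported in $\alpha$ with $(A^ty)_\alpha\le0$ and $q^ty<0$. Then $y*A^ty\le0$, so $A^ty\le0$. Hence $(q,A)$ is infeasible.

(b) ⇒ (c). Let $(q,A)$ be feasible. Apply (F4), with $x^0=0$, to each of the systems $x_\gamma\ge0$, $A_{\gamma\gamma}x_\gamma\ge-q_\gamma$. It shows that the vectors in Theorem 2.1 can be chosen with $\|x^\gamma\|\le c\|q^-\|$, where $c$ depends only on $A$. A solution in their convex hull obeys the same bound.

(c) ⇒ (d). Replace $c$ by $c\|A\|$.

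(d) ⇒ (e). If $(q,A)$ is feasible, so is $(p,A)$ for every $p\ge q$. Apply Lemma 2.3.

(e) ⇒ (a). Let $y\ge0$ have support $\alpha\ne\emptyset$ and satisfy $(A^ty)_\alpha\le0$. Fix $j\in\bar n$. The problem $(-A_{\cdot j},A)$ is feasible, with $z=I_{\cdot j}$. By (e), there is an $x_\alpha\ge0$ with $A_{\alpha\alpha}x_\alpha\ge A_{\alpha j}$. Consequently

$$(A^ty)_j=y_\alpha^tA_{\alpha j}\le y_\alpha^tA_{\alpha\alpha}x_\alpha\le0 .$$

For the last assertion, (e) with $\alpha=\bar n$ shows that (H) implies $Q_0$, and (H) passes to principal submatrices. ∎

*Remark 2.5.* Matrices with nonpositive off-diagonal entries have (H), because $(A^ty)_j\le0$ whenever $y\ge0$ and $y_j=0$. Strictly semimonotone matrices have it by (F1), and transposes of column adequate matrices have it by (F3). So the classical existence theorems for these three classes are cases of Theorem 2.4. Property (H) is not necessary in general: the fully copositive matrix $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ is positive semidefinite, hence completely-$Q_0$, but $y=(1,0)^t$ violates (H).

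Only finitely many vectors need to be examined in Definition 2.2. Let $y\ge0$ be nonzero, with support $\alpha$ and with $y*A^ty\le0$. Call $y$ a *test vector* if there is a $k\in\alpha$ such that, for $\beta=\alpha\setminus\{k\}$,

$$(A^ty)_\beta=0\quad\text{and the columns of } A_{\alpha\beta}\text{ are linearly independent}. \tag{2.2}$$

Here $\beta$ may be empty. The pair $(\alpha,k)$ determines $y$ up to a positive factor, so there are at most $n2^{n-1}$ test vectors up to scaling.

**PROPOSITION 2.6.** *$A$ has property (H) if and only if $A^ty\le0$ for every test vector $y$.*

*Proof.* Suppose (H) fails, and take a violating vector whose support $\alpha$ is as small as possible. It lies in the pointed polyhedral cone

$$\{v\ge0:\ v_{\bar\alpha}=0,\ (A^tv)_\alpha\le0\}.$$

Hence some extreme vector $y$ of this cone has $A^ty\not\le0$. It also violates (H), so its support is all of $\alpha$. Since $y$ is extreme and $y_\alpha>0$, there are $|\alpha|-1$ linearly independent constraints among $A_{\alpha\alpha}^tv_\alpha\le0$ that are active at $y$. This is (2.2). The other implication is immediate. ∎

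## 3. Results on semiadequate and column adequate matrices

**DEFINITION 3.1.** *A real square matrix $A$ is semiadequate if*

$$z\ge0,\quad z*Az\le0\quad\Longrightarrow\quad Az\ge0 .$$

Semiadequate matrices are clearly semimonotone. The following lemma describes how a semimonotone matrix can fail to be semiadequate.

**LEMMA 3.2.** *Suppose $A\in E_0$ is not semiadequate. Then there is a nonzero $u\ge0$, with support $\beta$, such that*

(i) *$(Au)_\beta=0$, and $(Au)_j<0$ for some $j\notin\beta$;*

(ii) *every $v\ge0$ supported in $\beta$ with $(Av)_\beta\ge0$ is a multiple of $u$.*

*Proof.* Among the vectors $u\ge0$ with $u*Au\le0$ and $Au\not\ge0$, choose one whose support $\beta$ is as small as possible. For a nonzero $v\ge0$ supported in $\beta$, write $u^v=u-\theta v$, where $\theta>0$ is the largest number for which this vector is nonnegative. The support of $u^v$ is a proper subset of $\beta$.

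We claim that no nonzero $v\ge0$ with $v*Av\le0$ has support properly contained in $\beta$. For such a $v$, minimality gives $Av\ge0$, and so $Au^v\le Au$. Then $u^v*Au^v\le0$ and $Au^v\not\ge0$, contrary to the choice of $u$.

Now let $v\ne0$ be as in (ii). Then $(Au^v)_\beta\le(Au)_\beta\le0$, so $u^v=0$ by the claim. This proves (ii). By (F1), applied to $A_{\beta\beta}$, such a $v$ exists. Therefore $(Au)_\beta\ge0$, and hence $(Au)_\beta=0$. As $Au\not\ge0$, (i) follows. ∎

**PROPOSITION 3.3.** (a) *If $A$ is semiadequate, then so are $A\oplus[0]$ and every matrix $B$ with $B\ge A$ entrywise.*

(b) *Nonnegative, symmetric copositive, and strictly semimonotone matrices are semiadequate.*

(c) *Every matrix in $E_0\cap\mathcal D$, and in particular every column adequate matrix, is semiadequate.*

*Proof.* (a) The assertion about $A\oplus[0]$ follows from the definition. If $z\ge0$ and $z*Bz\le0$, then $z*Az\le0$, and so $Bz\ge Az\ge0$.

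(b) Only the symmetric copositive case needs an argument. If $z\ge0$ and $z*Az\le0$, then $z^tAz=0$, so $z$ minimizes the quadratic form on $\mathbb R^n_+$. Its gradient $2Az$ is therefore nonnegative.

(c) Otherwise take $u$ and $\beta$ from Lemma 3.2. Since $A_{\beta\beta}$ is singular and $A\in\mathcal D$, there is an $x\ne0$ supported in $\beta$ with $Ax=0$. For small $\varepsilon>0$, part (ii) of the lemma applies to $u+\varepsilon x$. Thus $x$ is a nonzero multiple of $u$, and $Au=0$. This contradicts part (i). ∎

The solutions of a semiadequate problem may be unbounded, and so may the vectors $Az$. However, $Az$ has a lower bound that does not involve the positive part of $q$.

**LEMMA 3.4.** *If $A$ is semiadequate, there is a $c\ge0$ such that $Az\ge-c\|q^-\|e$ for all $q$ and all $z\in S(q,A)$.*

*Proof.* Let $z\in S(q,A)$ have support $\alpha$. Then $(Az)_\alpha=-q_\alpha\le\|q^-\|e$. By (F4), the nonempty cone

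$$\{u\ge0:\ u_{\bar\alpha}=0,\ (Au)_\alpha\le0\}$$

contains a point $u$ with $\|z-u\|\le h_\alpha\|q^-\|$, where $h_\alpha$ depends only on $A$ and $\alpha$. Semiadequacy gives $Au\ge0$. Hence

$$Az\ge A(z-u)\ge-h_\alpha\|A\|\,\|q^-\|e .$$

Take $c=\|A\|\max_\alpha h_\alpha$. ∎

We can now prove the main results. The first concerns a single vector $q$ and does not assume $A\in Q_0$.

**THEOREM 3.5.** *Suppose $A$ is semiadequate and $q\in\mathbb R^n$. The following are equivalent:*

(a) *$(p,A)$ is solvable for every $p\ge q$;*

(b) *every principal subproblem of $(q,A)$ is solvable;*

(c) *every principal subproblem of $(q,A)$ is feasible;*

(d) *$q^ty\ge0$ for every $y\ge0$ with $y*A^ty\le0$.*

*Proof.* Lemmas 3.4 and 2.3 give (a) ⇒ (b), and (b) ⇒ (c) is trivial. Condition (c) is preserved when $q$ increases, so it implies (a) by Theorem 2.1. Finally, (c) ⇔ (d) is Farkas's lemma applied to each subproblem. ∎

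**THEOREM 3.6.** *Suppose $A$ is semiadequate. The following are equivalent:*

(a) *$A\in Q_0$;*

(b) *$A$ is completely-$Q_0$;*

(c) *$A$ has property (H);*

(d) *for every covering vector $d>0$, Lemke's algorithm with lexicographic pivoting solves every feasible problem $(q,A)$.*

*Moreover, $A\in Q$ if and only if $A$ is completely-$Q$, and this holds if and only if $A\in R_0$.*

*Proof.* If $A\in Q_0$, then Lemma 3.4 yields condition (d) of Theorem 2.4. That theorem therefore gives (a) ⇒ (c) ⇒ (b). The implications (b) ⇒ (a) and (d) ⇒ (a) are trivial.

For (c) ⇒ (d) we examine a terminal ray, in the manner of Eaves [6]. If the algorithm does not find a solution, it ends on a secondary ray (see section 4.4 of [4]). That is, there are nonnegative vectors $z,u,w,\tilde w$ with $u\ne0$, and numbers $\tau>0$, $\tilde\tau\ge0$, such that

$$w=q+\tau d+Az,\qquad \tilde w=\tilde\tau d+Au,\qquad (z+u)^t(w+\tilde w)=0 .$$

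Let $\gamma$ be the support of $z+u$. Then $w_\gamma=\tilde w_\gamma=0$ and $A_{\gamma\gamma}u_\gamma\le0$. So no $x\ge0$ satisfies $A^t_{\gamma\gamma}x>0$, and $A^t_{\gamma\gamma}\notin Q$. By (F1) and (F2), $A^t_{\gamma\gamma}\notin R_0$.

Hence there is a nonzero $y\ge0$ supported in $\gamma$ with $(A^ty)_\gamma\ge0$ and $y*A^ty=0$. Property (H) gives $A^ty\le0$, and thus $(A^ty)_\gamma=0$. It follows that

$$0=y^tw=y^tq+\tau\,y^td ,$$

so $y^tq<0$. Together with $y\ge0$ and $A^ty\le0$, this shows that $(q,A)$ is infeasible.

If $A\in Q$, then $A$ has (H) and every $(q,A)$ is feasible. By Theorem 2.4(e), $A$ is completely-$Q$. A completely-$Q$ matrix lies in $E\subseteq R_0$, and a semiadequate $R_0$-matrix lies in $Q$, both by (F2). ∎

For nonnegative matrices, (H) says that every row with a zero diagonal entry vanishes. For symmetric copositive matrices, it says that $y\ge0$ and $y^tAy=0$ imply $Ay=0$, which is the copositive-plus condition (compare [13]). Here is a matrix outside the classes treated earlier.

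*Example 3.7.* Let

$$A=\begin{bmatrix}0&-1&-1\\0&1&1\\1&2&1\end{bmatrix}.$$

If $z\ge0$ and $z*Az\le0$, then $z_2=z_3=0$ and $Az=(0,0,z_1)^t\ge0$. So $A$ is semiadequate. If $y\ge0$ is nonzero and $y*A^ty\le0$, then $y_1>0$, $y_3=0$, and $y_2\le y_1$. Hence $A^ty=(0,\,y_2-y_1,\,y_2-y_1)^t\le0$, and $A$ is completely-$Q_0$.

This matrix is not copositive, is not in $\mathcal D$, and has a zero principal minor. Pivoting on $a_{22}$ produces the diagonal entry $-1$, so it is neither in $P_0$ nor fully semimonotone.

The next theorem shows in what sense the hypothesis of Theorem 3.6 cannot be weakened.

**THEOREM 3.8.** *Suppose $A\in E_0$. The following are equivalent:*

(a) *$A$ is semiadequate;*

(b) *every $Q$-matrix $B\ge A$ is completely-$Q$;*

(c) *every $Q_0$-matrix $B\ge A\oplus[0]$ is completely-$Q_0$.*

*If* (a) *fails, then* (b) *and* (c) *are violated by $Q$-matrices arbitrarily close to $A$ and to $A\oplus[0]$, respectively.*

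*Proof.* Proposition 3.3(a) and Theorem 3.6 show that (a) implies (b) and (c).

Suppose (a) fails, and take $u,\beta,j$ from Lemma 3.2. Let $N$ be the matrix with $N_{\beta\beta}=0$ and all other entries equal to one. Put $B=A+\varepsilon N$, where $\varepsilon>0$ is any number small enough that $(Bu)_j<0$. Since $B\ge A$, we have $B\in E_0$.

Let $v\in S(0,B)$. If $v$ has a positive coordinate outside $\beta$, then $Nv>0$. In that case $(Av)_i=-\varepsilon(Nv)_i<0$ on the support of $v$, contrary to $A\in E_0$. So $v$ is supported in $\beta$, and $(Av)_\beta=(Bv)_\beta\ge0$. By Lemma 3.2(ii), $v$ is a multiple of $u$, and $(Bv)_j\ge0$ forces $v=0$. Thus $B\in E_0\cap R_0\subseteq Q$. As $u*Bu=0$, the matrix $B$ is not in $E$ and so is not completely-$Q$. Hence (b) fails.

The matrix $A\oplus[0]$ is semimonotone, and $u$, padded with a zero, has properties (i) and (ii) of Lemma 3.2 for it. The same construction therefore gives a $Q$-matrix $B'\ge A\oplus[0]$. Its principal submatrix on $\beta\cup\{n+1\}$ is

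$$M=\begin{bmatrix}A_{\beta\beta}&\varepsilon e\\ \varepsilon e^t&\varepsilon\end{bmatrix}.$$

Let $q=(-e^t,1)^t$. The problem $(q,M)$ is feasible because the last column of $M$ is positive. The last row is positive too, so a solution would have $z_{n+1}=0$, and hence $A_{\beta\beta}z_\beta\ge e$. Lemma 3.2 would then give $A_{\beta\beta}z_\beta=0$, a contradiction. So $M\notin Q_0$, and (c) fails. ∎

**COROLLARY 3.9.** *Let $\mathcal C$ be a class of semimonotone matrices that is closed under increasing entries and under $A\mapsto A\oplus[0]$. Suppose that every member of $\mathcal C\cap Q$ is completely-$Q$, or that every member of $\mathcal C\cap Q_0$ is completely-$Q_0$. Then all members of $\mathcal C$ are semiadequate.*

The familiar weakening of (F3) is column sufficiency, in which $z*Az\le0$ implies only $z*Az=0$. It cannot replace semiadequacy in Theorem 3.6. For

$$A=\begin{bmatrix}0&1&1\\0&1&0\\-1&0&1\end{bmatrix},$$

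the inequality $z*Az\le0$ forces $z_2=z_3=0$. It follows that $A$ is column sufficient and lies in $E_0\cap R_0\subseteq Q$. Its leading $2\times2$ submatrix is not in $Q_0$, as $q=(-1,1)^t$ shows.

We return to column adequate matrices. By (F3) and Theorem 3.6, such a matrix is in $Q$ exactly when the system $Az=0$, $e^tz=1$, $z\ge0$ has no solution. One linear program decides this. The situation for $Q_0$ is different. The reduction below adapts the idea of Chandrasekaran, Kabadi, and Murty [2] of encoding a subset sum in the degeneracy of a linear system. In both parts, membership in the stated matrix class is a promise on the input.

**THEOREM 3.10.** (a) *For rational semiadequate matrices, nonmembership in $Q_0$ has a certificate that can be checked in polynomial time.*

(b) *It is coNP-hard to decide whether a rational column adequate matrix is in $Q_0$, or equivalently whether it is completely-$Q_0$.*

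*Proof.* (a) By Theorem 3.6 and Proposition 2.6, a test vector $y$ with $A^ty\not\le0$ is a certificate. It is computed from the pair $(\alpha,k)$ by solving the linear equations in (2.2).

(b) The partition problem asks whether, for given positive integers $a_1,\dots,a_m$, there is an $s\in\{-1,1\}^m$ with $a^ts=0$. It is NP-complete [12]. Let $n=2m+1$, and define the $(m+1)\times n$ matrices

$$C_\delta=\begin{bmatrix}I&I&-e\\ a^t&-a^t&\delta\end{bmatrix}.$$

They have full row rank, and $C_0u^0=0$ for the positive vector $u^0=(e^t,e^t,2)^t$. The null vectors of $C_\delta$ with last coordinate $0$ do not depend on $\delta$. Those with last coordinate $1$ are the vectors

$$u(s)=\left(\tfrac12(e+s)^t,\ \tfrac12(e-s)^t,\ 1\right)^t,\qquad s\in\mathbb R^m,\quad a^ts=-\delta. \tag{3.1}$$

Let $G=C_0^tC_0$, let $r^t$ be the last row of $C_0$, and let $h$ be the largest absolute value of an entry of $G$ or $r$. Put

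$$\varepsilon=\frac1{2\,n!\,h^n},\qquad A=C_\varepsilon^tC_0=G+\varepsilon I_{\cdot n}r^t .$$

This matrix can be computed in polynomial time.

If the columns of $C_0$ indexed by $\alpha$ are dependent, then so are those of $A$, and $\det A_{\alpha\alpha}=0$. If they are independent, then $\det G_{\alpha\alpha}$ is a positive integer. Since $A$ and $G$ differ in one row only,

$$|\det A_{\alpha\alpha}-\det G_{\alpha\alpha}|\le\varepsilon\,n!\,h^n=\tfrac12 ,$$

and so $\det A_{\alpha\alpha}>0$. Thus $A$ is column adequate. We show that $A\in Q_0$ if and only if no partition exists.

Suppose no partition exists. We claim that $C_0$ and $C_\varepsilon$ have the same dependent sets of columns. It is enough to consider sets $\alpha$ containing $n$ and null vectors of the form (3.1). The vector $u(s)$ is supported in $\alpha$ exactly when, for $1\le i\le m$, we have $s_i=-1$ if $i\notin\alpha$ and $s_i=1$ if $m+i\notin\alpha$. There are three cases.

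* If these requirements conflict, there is no such null vector for $\delta=0$ or for $\delta=\varepsilon$.
* If they are consistent and leave some $s_i$ free, there is one for both values, because $a_i\ne0$.
* If they determine $s$, then $a^ts$ is a nonzero integer, and there is one for neither value.

This proves the claim. Hence $\det A_{\alpha\alpha}=0$ implies that the columns of $A^t=C_0^tC_\varepsilon$ indexed by $\alpha$ are dependent. So $A^t$ is column adequate, $A$ has (H) by (F3), and $A\in Q_0$.

Suppose next that $s\in\{-1,1\}^m$ and $a^ts=0$. Let $\beta$ be the support of $u=u(s)\ge0$. It contains $n$ and exactly one of $i$ and $m+i$ for each $i\le m$. Since $Au=0$, we have $A_{\beta\beta}\notin E$. By (F1), there is a nonzero $y\ge0$ supported in $\beta$ with $y*A^ty\le0$.

If $A$ were in $Q_0$, Theorem 3.6 would give $A^ty\le0$. As $y^tAu^0=0$ and $u^0>0$, this means $A^ty=0$. Because $C_0$ has full row rank, $C_\varepsilon y=0$. The first $m$ of these equations give $y=y_nu$, and the last gives $\varepsilon y_n=0$. So $y=0$, a contradiction. ∎

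## 4. Results on $INS$-matrices

Following Stone [19], we write $A\in INS$ if $(q,A)$ has the same finite number of solutions for all $q$ in the interior of $K(A)$. This class contains the Lipschitzian matrices [20]. Its members need not be semimonotone, as $A=[-1]$ shows, so section 3 does not apply to them. Nevertheless the same criterion holds.

A *complementary cone* is a cone generated by one of $I_{\cdot i}$ and $-A_{\cdot i}$ for each $i$. We call it nonsingular if these $n$ generators are independent. The comparison of solution counts on the two sides of a facet, used below, comes from Stone's study of $INS$-matrices [19]; we give the argument in full.

**THEOREM 4.1.** *Suppose $A\in INS$. The following are equivalent:*

(a) *$A\in Q_0$;*

(b) *$A$ is completely-$Q_0$;*

(c) *$A$ has property (H).*

*Proof.* By Theorem 2.4, only (a) ⇒ (c) needs proof. Under (a), $K=K(A)$ is the convex cone generated by the columns of $[I,-A]$. Let $y$ be a test vector, with $\alpha,k,\beta$ as in (2.2). By Proposition 2.6, it suffices to show that $A^ty\le0$.

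Let $\Gamma$ be the cone generated by the vectors $-A_{\cdot i}$, $i\in\beta$, and $I_{\cdot i}$, $i\notin\alpha$. By (2.2), these $n-1$ vectors form a basis of the hyperplane $Y=\{p:y^tp=0\}$. We claim that the relative interior of $\Gamma$ does not meet the interior of $K$. Otherwise their intersection $U$ is a nonempty relatively open subset of $Y$. Since $(A^ty)_k\le0$, there are two cases.

*Case 1: $(A^ty)_k=0$.* Then $A_{\cdot k}\in Y$. Take $q\in U$. For all small $\theta\ge0$ we have $q+\theta A_{\cdot k}\in\Gamma$, which yields a solution of $(q,A)$ with $z_k=\theta$. So $S(q,A)$ is infinite, contrary to $A\in INS$.

*Case 2: $(A^ty)_k<0$.* Then both $I_{\cdot k}$ and $-A_{\cdot k}$ have positive inner product with $y$. Let $\mathcal L$ be the finite family of hyperplanes spanned by columns of $[I,-A]$; it includes $Y$. Every proper subspace spanned by such columns lies in a member of $\mathcal L$. Hence, for $p$ on no member of $\mathcal L$, the number $|S(p,A)|$ equals the number of nonsingular complementary cones containing $p$, counted by their choices of generators.

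Choose $q\in U$ lying on no member of $\mathcal L$ except $Y$. For small $\varepsilon>0$, the segment from $p^1=q-\varepsilon y$ to $p^2=q+\varepsilon y$ lies in the interior of $K$ and meets no member of $\mathcal L$ except $Y$.

Suppose a nonsingular complementary cone contains $p^1$ but not $p^2$. Then it has a facet in $Y$ and lies in the half-space $y^tp\le0$. This is impossible, since one of its generators is $I_{\cdot k}$ or $-A_{\cdot k}$. On the other hand, for small $\varepsilon$, the nonsingular complementary cone generated by $\Gamma$ and $I_{\cdot k}$ contains $p^2$ but not $p^1$. Thus $|S(p^2,A)|>|S(p^1,A)|$, again contrary to $A\in INS$.

This proves the claim. Since $\Gamma\subseteq K$, the convex cone $K$ has a supporting hyperplane at a relative interior point of $\Gamma$. That hyperplane contains $\Gamma$ and so equals $Y$. As $I_{\cdot k}\in K$ and $y_k>0$, we get $y^tp\ge0$ for all $p\in K$. Taking $p=-A_{\cdot j}$ for each $j$ gives $A^ty\le0$. ∎

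## REFERENCES

[1] M. Aganagić and R. W. Cottle, *A constructive characterization of $Q_0$-matrices with nonnegative principal minors*, Math. Programming, 37 (1987), pp. 223–231.

[2] R. Chandrasekaran, S. N. Kabadi, and K. G. Murty, *Some NP-complete problems in linear programming*, Oper. Res. Lett., 1 (1982), pp. 101–104.

[3] R. W. Cottle, *Completely-$Q$ matrices*, Math. Programming, 19 (1980), pp. 347–351.

[4] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, New York, 1992.

[5] A. Dutta, R. Jana, and A. K. Das, *On column competent matrices and linear complementarity problem*, arXiv:2108.06495, 2021.

[6] B. C. Eaves, *The linear complementarity problem*, Management Sci., 17 (1971), pp. 612–634.

[7] M. S. Gowda, *On $Q$-matrices*, Math. Programming, 49 (1990), pp. 139–141.

[8] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math., 115 (1966), pp. 271–310.

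[9] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[10] A. W. Ingleton, *A problem in linear inequalities*, Proc. London Math. Soc., 16 (1966), pp. 519–536.

[11] R. Jana, A. K. Das, and S. Sinha, *On semimonotone star matrices and linear complementarity problem*, arXiv:1808.00281, 2018.

[12] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

[13] G. S. R. Murthy and T. Parthasarathy, *Some properties of fully semimonotone $Q_0$-matrices*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 1268–1286.

[14] G. S. R. Murthy and T. Parthasarathy, *Fully copositive matrices*, Math. Programming, 82 (1998), pp. 401–411.

[15] G. S. R. Murthy, T. Parthasarathy, and B. Sriparna, *Constructive characterization of Lipschitzian $Q_0$-matrices*, Linear Algebra Appl., 252 (1997), pp. 323–337.

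[16] G. S. R. Murthy, T. Parthasarathy, and B. Sriparna, *Some recent results on the linear complementarity problem*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 898–905.

[17] K. G. Murty, *On the number of solutions to the complementarity problem and spanning properties of complementary cones*, Linear Algebra Appl., 5 (1972), pp. 65–108.

[18] J.-S. Pang, *On $Q$-matrices*, Math. Programming, 17 (1979), pp. 243–247.

[19] R. E. Stone, *Linear complementarity problems with an invariant number of solutions*, Math. Programming, 34 (1986), pp. 265–291.

[20] R. E. Stone, *Lipschitzian matrices are nondegenerate INS-matrices*, in Complementarity and Variational Problems: State of the Art, M. C. Ferris and J.-S. Pang, eds., SIAM, Philadelphia, 1997, pp. 440–451.

[21] P. Tseng, *Co-NP-completeness of some matrix classification problems*, Math. Programming, 88 (2000), pp. 183–192.

[22] S. Xu, *On local $w$-uniqueness of solutions to linear complementarity problem*, Linear Algebra Appl., 290 (1999), pp. 23–29.

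[23] *A proof of Stone's conjecture on fully semimonotone matrices*, preprint, arXiv:2612.48030.
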